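# Minimax regret for decentralized linear quadratic mean-field teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning in a linear quadratic (LQ) mean-field team that has no coordinator and no communication links. Each agent observes its own state and, possibly, a noisy public broadcast of the mean-fields of some types. We determine the minimax regret up to constant factors, for every number $n\ge2$ of agents per type and every sufficiently large horizon $T$. Apart from a term of order at most $T/n$, which is paid even when the model is known, the regret is of order $\sqrt{T/n}+T^{1/(2+\ell)}$. Here $\ell$ is the length of a longest walk in the coupling graph of the types, and the second term is replaced by $\log T$ when $\ell=\infty$. In particular, a large homogeneous team has regret $\sqrt T$ if it is coupled only through the cost, $T^{1/3}$ if it also receives a broadcast, and $\log T$ if it is coupled through the dynamics. The lower bounds hold for all decentralized policies, including those that signal through the plant.

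## 1 Introduction

LQ systems whose agents interact through empirical means are a standard model for large populations of similar devices. When the model is known, such a population needs almost no coordination. Under a stability condition, feedback on each agent's own state is asymptotically optimal as the population grows (Huang et al., 2012; Arabneydi and Mahajan, 2016). This paper determines how much of this survives when the model has to be learned.

Earlier regret bounds fall into three groups.

The first concerns a single controller. The optimal regret is of order $\sqrt T$, up to logarithmic factors (Abbasi-Yadkori and Szepesvári, 2011; Simchowitz and Foster, 2020). Other exponents occur for structured, partially observed families, where they come from the geometry of the parameter set (Liu, 2026).

The second concerns populations with a coordinator. Gagrani et al. (2020) obtain Bayesian regret $\tilde O(|M|^{1.5}\sqrt T)$ for mean-field teams with $|M|$ types, whatever the number of agents. Even their distributed variant aggregates over the agents at every step. They observe that pooling all trajectories does better in simulations, but may require too much communication. Sudhakara et al. (2021) extend the method to networks. Lee et al. (2024) show that a fleet which shares data has lower regret per agent.

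The third concerns decentralized learners. Asghari et al. (2020) and Ye et al. (2022) obtain $\tilde O(\sqrt T)$ regret when some communication links are available. Cohen et al. (2026) obtain $O(\sqrt{T\log T})$ for any number of cost-coupled players who see only their own states. These bounds are those of an agent learning alone. They leave open whether agents without links can benefit from being many, and by how much.

Our main contribution is to answer this question with matching upper and lower bounds. For a homogeneous team with $n\ge T$, the answer is as follows.

| What connects the agents | Minimax regret |
|---|---|
| The cost only | $\Theta(\sqrt T)$ |
| The cost and a noisy broadcast of the mean-field | $\Theta(T^{1/3})$ |
| The dynamics, with or without a broadcast | $\Theta(\log T)$ |

With several types, every rate $T^{1/2},T^{1/3},\dots,T^{1/(|M|+2)}$ occurs, and the rate can be read off a graph.

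The exponents have a simple explanation. An agent that spends $r$ on exploration gains information of order $r$. Suppose that all agents of a type then spend $r$ on signalling their estimates. Their errors average out, so anyone who feels their mean-field in unit noise gains information $r^2$. Listeners with independent noises can repeat the step and produce $r^3$. A public broadcast ends the process, because its noise does not average out. After $\ell$ steps, the balance $r=T/r^{\ell+1}$ gives the rate.

Several ingredients have precedents.

- Vives (1993) found cube-root growth of precision for myopic agents who watch a public signal, and Amador and Weill (2012) showed that private observation of the crowd speeds up learning. Those results describe particular equilibria rather than all strategies.
- Signalling through a plant goes back to Witsenhausen (1968). Boursier and Perchet (2019) use implicit communication to reduce regret in bandits.
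- Our algorithm draws on phase signalling over multiple access channels (Tepedelenlioglu and Narasimhamurthy, 2010), multiscale phase estimation (Kitaev, 1995), and shift-map codes (Vaishampayan and Costa, 2003). Here, however, no agent knows the message. The population as a whole acts as the encoder.
- Our lower bound uses the perturbation of Simchowitz and Foster (2020) and a change of measure in the spirit of Jabin and Wang (2016). Its main step is a symmetrization between two copies of the population, which needs only a bound on the control energy.

## 2 Background on mean-field teams

### 2.1 Mean-field teams model

We use the model of Gagrani et al. (2020) without common noise, and change the information structure.

**States, actions, and their mean-fields:** Let $M$ be a finite set of types. Type $m$ consists of a set $N^m$ of $n\ge2$ agents. Agent $i$ has state $x^i_t\in\mathbb R^{d_x}$ and action $u^i_t\in\mathbb R^{d_u}$. For any family $v=(v^i)$ indexed by the agents, write
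$$\bar v^m=\frac1n\sum_{i\in N^m}v^i,\qquad \bar v=(\bar v^m)_{m\in M},\qquad \|v\|^2=\frac1n\sum_i|v^i|^2 .$$
Here $|\cdot|$ denotes the Euclidean or operator norm.

**System dynamics and per-step cost:** For $i\in N^m$,
$$x^i_{t+1}=A^mx^i_t+B^mu^i_t+\sum_{k\in M}\big(D^{mk}\bar x^k_t+E^{mk}\bar u^k_t\big)+w^i_t,\qquad x^i_1=w^i_0, \tag{1}$$
where the $w^i_t$ are independent $\mathcal N(0,I)$ vectors. The parameter $\theta$ collects all matrices in (1). The per-step cost is
$$c_t=\bar x_t^\top\bar Q\bar x_t+\bar u_t^\top\bar R\bar u_t+\frac1n\sum_m\sum_{i\in N^m}\big[(x^i_t)^\top Q^mx^i_t+(u^i_t)^\top R^mu^i_t\big].$$

**Admissible policies and performance criterion:** A possibly empty set $P\subseteq M$ of types is *metered*. All agents receive the broadcast
$$y_t=(\bar x^k_t+\xi^k_t)_{k\in P},$$
where the $\xi^k_t$ are independent $\mathcal N(0,\sigma^2I)$ vectors, independent of $w$, and $\sigma>0$ is fixed. An admissible policy has the form
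$$u^i_t=\pi^i_t(x^i_{1:t},y_{1:t},\omega).$$
The seed $\omega$ is shared by all agents and is independent of the noise. The maps $\pi^i_t$ are arbitrary measurable functions and may depend on $n$ and $T$.

Let $J(\theta)$ be the optimal average cost of a centralized controller that knows $\theta$. The regret is
$$\mathcal R(T;\pi,\theta)=\mathbb E\sum_{t=1}^Tc_t-TJ(\theta).$$

### 2.2 Planning solution for mean-field teams

Put $\bar A=\operatorname{diag}(A^m)+[D^{mk}]$ and $\bar B=\operatorname{diag}(B^m)+[E^{mk}]$. We assume:

**(A1)** The matrices $Q^m$, $R^m$, $\operatorname{diag}(Q^m)+\bar Q$ and $\operatorname{diag}(R^m)+\bar R$ are positive definite.

Let $S^m$ and $L^m$ be the Riccati solution and the optimal gain for $(A^m,B^m,Q^m,R^m)$. Let $\bar S$ and $\bar L$ be those for $(\bar A,\bar B,\operatorname{diag}(Q^m)+\bar Q,\operatorname{diag}(R^m)+\bar R)$. Put $L=\operatorname{diag}(L^m)$ and $K=\bar L-L$.

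**Theorem 1** (Arabneydi and Mahajan, 2016). *Suppose that (A1) holds and that $(\bar A,\bar B)$ and all $(A^m,B^m)$ are stabilizable. The centralized problem splits into LQ problems for $\bar x_t$ and for the relative states $\breve x^i_t=x^i_t-\bar x^m_t$. Its optimal control and relative value function are*
$$u^{*i}_t=L^mx^i_t+(K\bar x_t)^m,\qquad V(x)=\bar x^\top\bar S\bar x+\frac1n\sum_m\sum_{i\in N^m}(\breve x^i)^\top S^m\breve x^i .$$

**Interpretation of the planning solution:** The term $K\bar x_t$ has size at most of order $n^{-1/2}$, and the agents cannot observe it exactly. What they need to learn is the local law $u^i=L^mx^i$. We therefore define the *learning loss*
$$\mathcal L(T;\pi,\theta)=\frac1n\sum_m\sum_{i\in N^m}\sum_{t=1}^T\mathbb E\,|u^i_t-L^m(\theta)x^i_t|^2 .$$

## 3 Learning for mean-field teams

**Prior information:** The agents know a nominal model $\theta_\circ$, whose matrices and gains carry the subscript $\circ$. They also know a nonempty set $U\subseteq M$ of types with unknown local dynamics. Let $\Theta$ be the set of all $\theta$ such that

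- $|\theta-\theta_\circ|\le\delta$;
- $(A^m,B^m)=(A^m_\circ,B^m_\circ)$ for $m\notin U$;
- $(D^{mk},E^{mk})=0$ whenever $(D_\circ^{mk},E_\circ^{mk})=0$.

The radius $\delta>0$ is small but does not depend on $n$ or $T$. It plays the role of the stability assumption (A5) of Gagrani et al. (2020). Put $F^m=A^m+B^mL^m_\circ$ and $\bar F=\bar A+\bar BL_\circ$.

**(A2)** Each pair $(A^m_\circ,B^m_\circ)$ is controllable, and $A^m_\circ\ne0$ for $m\in U$.

**(A3)** The spectral radius of $\bar F_\circ$ is less than one.

Assumption (A3) says that the local law stabilizes the mean-field. It holds if the coupling is weak or has no cycles. It can fail under strong coupling.

**The coupling graph:** Form a directed graph on $M\cup\{\star\}$. There is an edge $k\to m$ if $(D^{mk}_\circ,E^{mk}_\circ)\neq0$, with loops allowed. There is an edge $k\to\star$ if $k\in P$. No edge leaves $\star$. Define
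$$\ell_m=\sup\{\text{length of a walk from $m$ to $m$ or to }\star\},\qquad \ell=\min_{m\in U}\ell_m .$$
The empty walk is allowed, so $\ell\in\{0,1,\dots,|M|,\infty\}$. Put
$$\rho_\ell(T)=T^{1/(2+\ell)}\quad(\ell<\infty),\qquad \rho_\infty(T)=\log T .$$

Suppose that all agents use their nominal gains and add a pulse $s^i$ to their actions at time $t$. For $i\in N^m$, this changes $x^i_{t+j}$ by
$$(F^m)^{j-1}B^ms^i+\sum_kH^{mk}_j\bar s^k,\qquad H^{mk}_j=[\bar F^{j-1}\bar B]^{mk}-\mathbf 1_{m=k}(F^m)^{j-1}B^m. \tag{2}$$
The response of $y^k_{t+j}$ to $\bar s^k$ is $H^{\star k}_j=[\bar F^{j-1}\bar B]^{kk}$. We exclude exact cancellations:

**(A4)** For every edge $k\to m$, including those with $m=\star$, some $H^{mk}_j(\theta_\circ)$ is nonzero.

This holds generically. For example, $H_1^{mk}=E^{mk}$ for $m\in M$. For each edge $e$, fix a lag $j_e$ and vectors $v_e,v'_e$ such that $\gamma_e(\theta)=v_e'^\top H^{mk}_{j_e}(\theta)v_e$ equals $1$ at $\theta_\circ$. For small $\delta$, the unknown number $\gamma_e(\theta)$ lies in $[1/2,2]$.

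**The phase relay algorithm:** We call the algorithm `RELAY-MF`. It stores each unknown number as the phase of a population average, since a phase is not affected by the unknown gain $\gamma_e$. Its parameters are
$$r=\sqrt{T/n}+\rho_\ell(T),\qquad \varepsilon_n=\max\{n^{-1/2},1/T\},$$
a power of four $q\in[\sqrt r,4\sqrt r)$, a large constant $a_0$, and the number $\alpha\in[1,2]$ of Lemma 10. We write $|z|_{\mathbb T}$ for the distance from $z$ to $2\pi\mathbb Z$.

The *targets* of a type $m\in U$ are the entries of $(F^m)^{j-1}B^m$ for $1\le j\le d_x+1$. They are treated one at a time, and $\vartheta$ denotes one of them. We take $\delta$ so small that $|\vartheta-\vartheta_\circ|\le1/2$. Each type is split into halves $N^m_1,N^m_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Each agent keeps a private gain, initially the nominal one.

Exploration takes place in *slots*. Let $\bar j$ be the maximum of $d_x+1$ and the lags $j_e$. Let $h=O(\log T)$ satisfy $\lambda^h\le T^{-2}$, with $\lambda$ from Lemma 9. A slot consists of $h$ steps with the private gains, followed by $\bar j$ steps with the nominal gains. Pulses are added at the first of these $\bar j$ steps. There are three operations.

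- **Probe.** Let $\vartheta$ be an entry of $(F^m)^{j-1}B^m$. Each $i\in N^m_\iota$ pulses the corresponding input coordinate by $a^i=(-1)^\iota a_0q\,n/|N^m_\iota|$. These pulses sum to zero. After $j$ steps the agent reads the corresponding state coordinate and divides by $a^i$, which gives an estimate $\hat\vartheta^i$. A *register of frequency $\nu$* is created by making a fresh probe and storing $c^i=\exp(\mathrm i\nu\hat\vartheta^i)$.

- **Send.** A register $(c^i)$ held by type $k$ is sent over an edge $e=(k\to m)$ with amplitude $a$ as follows. For each $\iota\in\{1,2\}$, the agents of $N^k_\iota$ pulse $a(n/|N^k_\iota|)\operatorname{Re}(c^i)v_e$ in one slot, and do the same with $\operatorname{Im}(c^i)$ in the next. The listeners are the agents of $N^m_{3-\iota}$. They read $v_e'^\top x^i/a$ at lag $j_e$ in the two slots and use the readings as the real and imaginary parts of a number $z^i$. If $m=\star$, all agents instead read $v_e'^\top y^k/a$ in the two slots with $\iota=1$.

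- **Relay.** To relay with an integer multiplier $b\ge1$, the register is sent and each listener stores $f_b(z^i)$, where
$$f_b(z)=\min\{1,4|z|\}\,(z/|z|)^b,\qquad f_b(0)=0 .$$
The new register is held by the listening type and has $b$ times the old frequency.

To *deliver* a register along a nonempty walk that ends at $m$ or $\star$, we relay it over all edges but the last and send it over the last. Each agent of type $m$ then records the phase $\arg z^i$. Multipliers equal one unless stated otherwise.

> **Algorithm 1: `RELAY-MF`**
>
> **Stage 1.** Probe every target, which gives each agent an estimate $\hat\vartheta_0$. Each agent of a type $m\in U$ chooses the model in $\Theta$ whose type-$m$ targets are closest to its estimates. It adopts the gain $L^m$ of that model as its private gain.
>
> **Stage 2.** For each $m\in U$ and each target $\vartheta$ of type $m$:
>
> *If $\ell_m=0$,* keep $\hat\vartheta_0$.
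>
> *If $1\le\ell_m<\infty$,* fix a longest walk from $m$ to $\star$ and use amplitude $a_0q$. For $j=1,\dots,2\ell_m$:
> 1. Write $q^{j/2}=b_1\cdots b_{\ell_m}$ with factors in $\{1,\sqrt q,q\}$.
> 2. Create a register of frequency $b_1$. Deliver it with multipliers $b_2,\dots,b_{\ell_m}$, obtaining a phase $\phi_j$.
> 3. Let $\hat\vartheta_j$ be the solution of $q^{j/2}\hat\vartheta_j\equiv\phi_j\pmod{2\pi}$ that is closest to $\hat\vartheta_{j-1}$.
>
> *If $\ell_m=\infty$,* fix a type $k$ on a cycle, a walk from $m$ to $k$, and a nonempty walk from $k$ to $m$ or $\star$. Use amplitude $2a_0$. Put $j_0=\log_2q$ and $j_1=j_0+\lceil\log_2(1/\varepsilon_n)\rceil$. For $\alpha'\in\{1,\alpha\}$:
> 1. Put $\phi_{j,\alpha'}=2^j\alpha'\hat\vartheta_0$ for $0\le j\le j_0$.
> 2. Create a register of frequency $\alpha'q$ and relay it to $k$.
> 3. For $j=j_0+1,\dots,j_1$, relay the register once around the cycle, with one multiplier equal to $2$. Then deliver a copy, obtaining a phase $\phi_{j,\alpha'}$.
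>
> In this last case, the estimate is a minimizer of $\sum_{j,\alpha'}|\phi_{j,\alpha'}-2^j\alpha'\vartheta'|_{\mathbb T}$ over $|\vartheta'-\vartheta_\circ|\le1/2$.
>
> **Stage 3.** Recompute the private gains from the final estimates as in Stage 1, and use them until time $T$.

The schedule is fixed in advance, so the policy is admissible. The first two stages last $O(\log^2T)$ steps.

**Regret bounds:** Constants $c,C,T_0$, and those hidden in $\asymp$ and $O(\cdot)$, may depend on $\theta_\circ$, the costs, $P$, $U$, $\sigma$ and $\delta$. They never depend on $n$, $T$ or the policy. Let $\kappa=\max_{\theta\in\Theta}|K(\theta)|$.

**Theorem 2.** *Assume (A1)–(A4) and let $\delta$ be sufficiently small. For all $n\ge2$ and $T\ge T_0$,*
$$\inf_\pi\sup_{\theta\in\Theta}\mathcal L(T;\pi,\theta)\asymp\sqrt{T/n}+\rho_\ell(T), \tag{3}$$
$$\inf_\pi\sup_{\theta\in\Theta}\mathcal R(T;\pi,\theta)\asymp\kappa^2\,\frac Tn+\sqrt{T/n}+\rho_\ell(T). \tag{4}$$
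*Both upper bounds are attained by* `RELAY-MF`.

The first term in (4) is paid even when $\theta$ is known. The second would be paid even if all data were pooled. The third is the price of learning without communication. We note four special cases.

- **Large populations.** For $n\ge T$, the minimax regret is $\Theta(\rho_\ell(T))$. The same holds against the best *decentralized* policy for the known model, because by Lemma 1 that policy costs $TJ(\theta)+O(1)$.

- **Homogeneous teams.** For $|M|=1$, we have $\ell=\infty$ if $(D_\circ,E_\circ)\ne0$. Otherwise $\ell=1$ with a broadcast and $\ell=0$ without one. This gives the table in Section 1. Here (A4) is automatic for the loop: if all $H_j$ vanish, then $E=0$ and $DF^{j-1}B=0$ for all $j$, so $D=0$.

- **All types unknown.** If $U=M$, then $\ell\in\{0,1,\infty\}$. Indeed, when $1\le\ell_m<\infty$, the last type $k$ on a longest walk has $\ell_k=1$.

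- **Every exponent occurs.** Take scalar types $1,\dots,l$ with $A^m_\circ=B^m_\circ=1$. Let $E^{m+1,m}_\circ=1$ be the only couplings, and let $U=\{1\}$ and $P=\{l\}$. Then (A2)–(A4) hold and $\ell=l$.

*Coupling in the dynamics, usually an obstacle to decentralization, is therefore what makes decentralized learning fast.*

## 4 Regret analysis

We first reduce the regret to the learning loss. The proof is in Appendix A.2.

**Lemma 1.** *There is a constant $h_0$ such that, for every admissible $\pi$, every $\theta\in\Theta$ and every $T\ge2h_0$,*
$$c\Big(\mathcal L(T-h_0)+|K|^2\frac Tn\Big)-C\le\mathcal R(T)\le C\Big(1+\mathcal L(T)+|K|^2\frac Tn\Big).$$

Since $\rho_\ell(T)\to\infty$, (4) follows from (3). The rest of this section proves (3).

### 4.1 The upper bound

For a random family $(X^i)$, write $\|X\|_p=(\frac1n\sum_i\mathbb E|X^i|^p)^{1/p}$. For a single random variable, $\|\cdot\|_p$ is the usual norm. Constants $C_p$ may also depend on $p\in[1,\infty)$.

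**Lemma 2.** *Before division by the amplitude, each reading equals the response to the pulses of its own slot plus $G^i+\varrho^i$, where $\|\varrho\|_p\le C_p/T$. Given the history before the slot, $(G^i)$ is a centered Gaussian vector with covariance at most $CI$, where $C$ does not depend on $a_0$. Its law depends only on the private gains and on which quantity is read at which lag. For a broadcast reading, $G$ is a single variable.*

*Proof.* By linearity, the state is the sum of the responses to the pulses of the slot, to the noise of the slot, and to the state at the start of the slot. The last two responses define $G$ and $\varrho$, with any broadcast noise included in $G$. The covariance bound follows from Lemma 9 with $p=2$.

All pulses are bounded by $Cq$, so Lemma 9 also gives $\|x_t\|_p\le C_pq$ for all $t$. Hence $\|\varrho\|_p\le C_p\lambda^hq\le C_p/T$. ∎

For a register of frequency $\nu$, let $\zeta_1,\zeta_2$ be its averages over the two halves. Its *error* is
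$$\operatorname{err}=\max_\iota|\arg\zeta_\iota-\nu\vartheta|_{\mathbb T}\quad\text{if }|\zeta_1|,|\zeta_2|\ge\tfrac12,\qquad \operatorname{err}=\pi\quad\text{otherwise}.$$
Listeners do not pulse while they listen. By (2), a listener to half $\iota$ therefore obtains
$$z^i=\gamma_e\zeta_\iota+(G^i+\varrho^i)/a, \tag{5}$$
where $G^i$ and $\varrho^i$ are now complex. Given the history before the operation, the real and imaginary parts of $G^i$ are independent and identically distributed. Thus the law of $G^i$ is invariant under rotations and reflections.

**Lemma 3.** *If $a_0$ is large enough, the following hold.*

1. *A register created with frequency $\nu\in[1,2q]$ has $\|\operatorname{err}\|_p\le C_p\varepsilon_n\nu/q$.*
2. *After a relay with multiplier $b$ and amplitude $a\ge a_0b$, the new error satisfies $\|\operatorname{err}'\|_p\le b\|\operatorname{err}\|_p+C_p\varepsilon_nb/a$.*
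3. *When a register of frequency $\nu$ is sent, $|\arg z^i-\nu\vartheta|_{\mathbb T}\le\operatorname{err}+4\pi|G^i+\varrho^i|/a$.*

*Proof.* We use the inequality $|\arg z-\arg z_0|_{\mathbb T}\le\pi|z-z_0|/|z_0|$. Part 3 follows from it and (5), since $|\gamma_e\zeta_\iota|\ge1/4$ unless $\operatorname{err}=\pi$.

For part 2, condition on the history before the relay. Let $\tilde\zeta_\iota$ be the average of $\mathbb Ef_b(\gamma_e\zeta_\iota+G^i/a)$ over the listeners to half $\iota$. Let $\Xi$ be the larger of the two distances between a new half-average and the corresponding $\tilde\zeta_\iota$. The map $f_b$ is $4b$-Lipschitz, so each new half-average is a $Cb/(a\sqrt n)$-Lipschitz function of $(G^i+\varrho^i)_i$. Gaussian concentration and Lemma 2 give
$$\|\Xi\|_p\le C_p\varepsilon_nb/a .$$

Suppose that $|\zeta_1|,|\zeta_2|\ge1/2$. The map $f_b$ commutes with complex conjugation and satisfies $f_b(e^{\mathrm i\phi}z)=e^{\mathrm ib\phi}f_b(z)$. By the symmetry of $G^i$, the number $\tilde\zeta_\iota$ is therefore an exactly real multiple of $(\zeta_\iota/|\zeta_\iota|)^b$. The factor is at least $1-4b\max_i\mathbb E|G^i|/a\ge3/4$. If $\Xi\le1/4$, it follows that
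$$\operatorname{err}'\le b\operatorname{err}+4\pi\Xi .$$
In the remaining cases the right side is at least $\pi$, so the inequality always holds. This proves part 2.

For part 1, the probe pulses sum to zero, so (2) gives $\hat\vartheta^i=\vartheta+(G^i+\varrho^i)/a^i$. Without $\varrho^i$, the conditional mean of $c^i$ is $e^{\mathrm i\nu\vartheta}$ times $\exp(-\nu^2\operatorname{var}(G^i)/2(a^i)^2)\ge3/4$. The same argument now applies with Lipschitz constant $\nu/(a_0q)$. ∎

Thus each listener's reading may be very noisy, while the phase of the population average moves by only $O(\varepsilon_n)$. Appendix A.3 deduces the following.

**Lemma 4.** *The final estimates of a target of type $m$ satisfy*
$$\|\hat\vartheta-\vartheta\|_2\le C(\varepsilon_n+q^{-\ell_m})/q,\qquad\text{where }q^{-\infty}=0 .$$

*Proof of the upper bound in (3).* Let $\mathcal M_j=(F^m)^{j-1}B^m$. Then
$$B^m=\mathcal M_1,\qquad F^m[\mathcal M_1\cdots\mathcal M_{d_x}]=[\mathcal M_2\cdots\mathcal M_{d_x+1}].$$
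By (A2), the matrix multiplying $F^m$ has full row rank, uniformly on $\Theta$. Hence $L^m$ is a Lipschitz function of the targets. The error of a private gain is therefore at most $C$ times the error of the estimates from which it is computed.

Consider one stage. Split the state into the response to the noise of that stage and a remainder. The private gains are fixed at the start of the stage. Given the history at that time, each agent's share of the first part has second moment at most $C$, by Lemma 9. By the same lemma, the squared norms of the remainder sum to at most $C(\|x_{\rm start}\|^2+\sum_t\|s_t\|^2)$.

Let $\bar e^2$ be the mean squared error of the private gains. Since $\mathbb E\|x_{\rm start}\|^2\le Cq^2$, the stage contributes at most
$$C\big(q^2+\text{pulse energy}+\text{number of slots}+\text{duration}\times\bar e^2\big)$$
to $\mathcal L$. Altogether there are $O(1)$ slots with amplitude $O(q)$ and $O(\log T)$ slots with amplitude $O(1)$. Since $r\ge c\log T$, the first three terms are $O(r)$.

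The last term is $O(\log T)$ in Stage 1 and $O(\log^2T/q^2)=O(r)$ in Stage 2. In Stage 3, Lemma 4 bounds it by
$$CT(\varepsilon_n^2+r^{-\ell})/r\le Cr. \qquad ∎$$

### 4.2 The lower bound

Fix any admissible policy, and from now on let $r=\max\{1,\sup_\Theta\mathcal L(T)\}$. We may assume $r\le\sqrt T$, since otherwise there is nothing to prove. Fix $m_0\in U$ with $\ell_{m_0}=\ell$, and put $\eta=1/50$. Define the *signals* and a test statistic by
$$s^i_t=u^i_t-L^m_\circ x^i_t,\qquad \chi^i=\mathbf 1\Big\{\sum_{t\le T}|s^i_t|^2>r/\eta\Big\},\qquad \chi=\frac1n\sum_{i\in N^{m_0}}\chi^i .$$

Let $\theta_1$ be obtained from $\theta_\circ$ by replacing $(A^{m_0}_\circ,B_\circ^{m_0})$ with
$$(A^{m_0}_\circ-\epsilon\Gamma L^{m_0}_\circ,\;B^{m_0}_\circ+\epsilon\Gamma).$$
This leaves all $F^m$ and $\bar F$ unchanged. A policy with small loss must make most agents of type $m_0$ behave differently under the two models.

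**Lemma 5.** *There are a matrix $\Gamma$ and constants $C_1,C_2\ge1$ such that, with $\epsilon=C_1\sqrt{r/T}$ and $\Lambda=C_2r$,*
$$\mathbb E_{\theta_\circ}\chi\le\eta,\qquad\mathbb E_{\theta_1}\chi\ge1-2\eta,\qquad\mathbb P_\theta\Big(\sum_{t\le T}\|s_t\|^2>\Lambda\Big)\le\eta\quad\text{for }\theta\in\{\theta_\circ,\theta_1\}.$$
*Moreover, $nr^2\ge cT$.*

The proof is in Appendix A.4. The last assertion gives the term $\sqrt{T/n}$.

For the term $\rho_\ell(T)$, we first remove the correlations in the noise. Put $\tilde D^{mk}=D^{mk}+E^{mk}L^k_\circ$, $s_0=0$ and $\mu_0=0$, and define
$$\mu_{t+1}=\bar F\mu_t+\bar B\bar s_t,\qquad g^m_t=\sum_k(\tilde D^{mk}\mu^k_t+E^{mk}\bar s^k_t),\qquad g^\star_t=(\mu^k_{t+1})_{k\in P}. \tag{6}$$

**Lemma 6.** *There is a constant $\varsigma>0$ such that, for $\theta\in\{\theta_\circ,\theta_1\}$, the signals have the same law as in a system*
$$o^i_t=B^ms^i_t+g^m_t+\varsigma Z^i_t,\qquad o^\star_t=g^\star_t+\varsigma Z^\star_t,\qquad0\le t\le T. \tag{7}$$
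*Here the $Z$'s are independent standard Gaussian vectors, independent of an enlarged seed $\omega$, and $s^i_t$ is a function of $(\omega,o^i_{0:t-1},o^\star_{0:t-1})$. These functions and the law of $\omega$ are the same for both parameters.*

*Proof.* Set $x_0=0$ and $\tilde x=\bar x-\mu$, so that $\tilde x_{t+1}=\bar F\tilde x_t+\bar w_t$. The observations of agent $i$ are equivalent to
$$x^i_{t+1}-F^mx^i_t=B^ms^i_t+g^m_t+\psi^i_t,\qquad y_{t+1}=g^\star_t+\psi^\star_t,$$
where $\psi^i_t=w^i_t+(\tilde D\tilde x_t)^m$ and $\psi^\star_t=(\tilde x^k_{t+1}+\xi^k_{t+1})_{k\in P}$.

The whole vector $\psi$ is the image of $(w,\xi)$ under a square matrix, which is the same for both parameters. Since $\bar F=\operatorname{diag}(F^m)+\tilde D$, we also have $\tilde x_{t+1}=\operatorname{diag}(F^m)\tilde x_t+\bar\psi_t$. The $F^m$ are stable, so $n\sum_t|\tilde x_t|^2\le C|\psi|^2$. Solving for $w$ and $\xi$ gives $|(w,\xi)|\le C|\psi|$.

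The covariance of $\psi$ is therefore at least $\varsigma^2I$ for a constant $\varsigma>0$. Write $\psi=\varsigma Z+\psi'$ with $\psi'$ independent of $Z$, and add $\psi'$ to the seed. ∎

Write $k\prec m$ if there is a nonempty walk from $k$ to $m$. By (6), $g^m$ depends on $\bar s^k$ only if $k\prec m$. The same holds for $m=\star$.

Let $W$ be the set of types on walks from $m_0$ to $m_0$ or $\star$. The other types can be eliminated as follows.

- A type outside $W$ that reaches neither $m_0$ nor $\star$ affects neither $W$ nor the broadcast. We discard it.
- The remaining types outside $W$ cannot be reached from $m_0$. We add their noises $Z^i$ to the seed. Their signals are then functions of the seed and the past broadcast, and these functions are the same for both parameters.

From now on, sums over agents run over the types in $W$. Let $\mathcal F_t$ be generated by the seed and by the observations of these agents before time $t$, including the broadcast. Then $s_t$ is $\mathcal F_t$-measurable. Define the stopping time
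$$\tau=\min\Big\{t\le T:\sum_{t'\le t}\|s_{t'}\|^2>\Lambda\Big\},$$
with the convention, used for all stopping times below, that $\min\emptyset=T+1$.

A *passive* population is one that follows the first equation in (7) and is fed a fixed seed and a fixed broadcast sequence. The next lemma is the main step. It is proved in Appendix A.5.

**Lemma 7.** *Consider two independent passive populations with the same seed and broadcast. The first has parameter $\theta_\circ$. The second, marked by primes, has parameter $\theta\in\{\theta_\circ,\theta_1\}$. Let $\bar\tau=\tau\wedge\tau'$. Then*
$$\mathbb E\sum_{t<\bar\tau}|g^\star_t-g'^\star_t|^2\le\beta,\qquad\mathbb E\big[(\chi-\chi')^2\mathbf 1\{\bar\tau=T+1\}\big]\le\beta,$$
*where, with $\beta_0=\epsilon^2\Lambda+1/n$,*
$$\beta=C\beta_0\Lambda^\ell\quad(\ell<\infty),\qquad\beta=C\beta_0e^{C\Lambda}\quad(\ell=\infty).$$

It remains to restore the feedback through the broadcast.

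**Lemma 8.** *We have $\beta\ge c$.*

*Proof.* For a passive population with parameter $\theta_\circ$, let
$$p_t=\mathbb P(\tau>t),\qquad\hat g_t=\mathbb E[g^\star_t\mid\tau>t],\qquad\tau^\star=\min\{t\le T:p_t<1/2\}.$$
Both $p_t$ and $\hat g_t$ are functions of $(\omega,o^\star_{0:t-1})$. Let $\hat{\mathbb P}_\theta$ be the law of (7) with the broadcast replaced by
$$o^\star_t=\hat g_t\mathbf 1\{t<\tau^\star\}+\varsigma Z^\star_t .$$
Under $\hat{\mathbb P}_\theta$, the law of the seed and the broadcast does not depend on $\theta$. Conditionally on them, the population is passive.

In the setting of Lemma 7, independence and Jensen's inequality give, for $t<\tau^\star$,
$$\mathbb E\big[|g'^\star_t-g^\star_t|^2\mathbf 1\{\bar\tau>t\}\big]\ge\tfrac12\mathbb E\big[|g'^\star_t-\hat g_t|^2\mathbf 1\{\tau'>t\}\big].$$
Sum over $t$, average over the seed and the broadcast, and apply the entropy formula (8) of Appendix A.1. This shows that $\mathrm{KL}(\hat{\mathbb P}_\theta\|\mathbb P_\theta)\le\beta/\varsigma^2$ on $\mathcal F_{\tau\wedge\tau^\star}$.

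Suppose that $\beta\le\min\{2\eta^2\varsigma^2,1/4\}$. By Pinsker's inequality, the two laws are within $\eta$ in total variation on $\mathcal F_{\tau\wedge\tau^\star}$. Lemma 5 then gives
$$\hat{\mathbb P}_\theta(\tau\le\tau^\star\wedge T)\le2\eta .$$
On $\{\tau^\star\le T\}$, the conditional $\hat{\mathbb P}_{\theta_\circ}$-probability of $\{\tau\le\tau^\star\}$, given the seed and the broadcast, exceeds $1/2$. Hence $\{\tau^\star\le T\}$ has probability at most $4\eta$. The event $\mathcal G=\{\tau\wedge\tau^\star=T+1\}$ therefore satisfies
$$\hat{\mathbb P}_\theta(\mathcal G)\ge1-6\eta,\qquad\hat{\mathbb E}_{\theta_\circ}[\chi\mathbf 1_{\mathcal G}]\le2\eta,\qquad\hat{\mathbb E}_{\theta_1}[(1-\chi)\mathbf 1_{\mathcal G}]\le3\eta .$$

Now draw one seed and broadcast from their common law, and feed them to independent passive populations with parameters $\theta_\circ$ and $\theta_1$. Then
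$$\mathbb E[(\chi'-\chi)\mathbf 1_{\mathcal G\cap\mathcal G'}]\ge1-17\eta>\tfrac12 .$$
By Lemma 7, the left side is at most $\sqrt\beta\le1/2$. This is a contradiction. ∎

*Proof of the lower bound in (3).* Lemma 5 gives $r\ge c\sqrt{T/n}$, and hence $\beta_0\le Cr^2/T$. By Lemma 8,
$$r^{2+\ell}\ge cT\quad(\ell<\infty),\qquad r^2e^{Cr}\ge cT\quad(\ell=\infty).$$
In both cases $r\ge c\rho_\ell(T)$. For large $T$ this exceeds one, so $r=\sup_\Theta\mathcal L(T)$. This completes the proof of Theorem 2. ∎

## 5 Conclusion

We determined the minimax regret of LQ mean-field teams whose agents have no communication links. Each edge of the coupling graph can multiply the information held by an agent by the energy spent on signalling, and no policy does better. A path that ends in a public broadcast gives a polynomial rate, and a cycle gives a logarithmic one.

**Scope of the result:** The algorithm uses the horizon and a nominal model. It relies on the symmetry of the Gaussian noise and on the agents of a type being identical. We have not tracked how the constants depend on the dimensions or on $|M|$. We excluded common noise for a structural reason. If each type has an unobserved common noise of fixed variance and $K\ne0$, the argument for (9) gives linear regret for every $n$, even when the model is known. That setting needs a different benchmark.

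## A Appendix: Regret Analysis

### A.1 Preliminary results

For small $\delta$, the pairs in Theorem 1 are stabilizable throughout $\Theta$, by (A2) and (A3). The Riccati solutions and the gains are then smooth and bounded on $\Theta$.

**Lemma 9.** *Let $\delta$ be small and $\theta\in\Theta$. Suppose that, at each time, each agent of type $m$ uses some gain from $L^m(\Theta)$. There is a constant $\lambda<1$ such that every product of $j$ successive closed-loop matrices of the population has norm at most $C\lambda^j$. This holds in each of the norms $(\sum_i|x^i|^p)^{1/p}$, $p\ge1$.*

*Proof.* The $j$-th power of the nominal closed-loop matrix maps $x$ to the family
$$(F^m_\circ)^j(x^i-\bar x^m)+(\bar F_\circ^j\bar x)^m .$$
Averaging over a type is a contraction in each of these norms. By (A3), some fixed power therefore has norm at most $1/4$, for all $n$ and $p$. Every permitted closed-loop matrix is within $C\delta$ of the nominal one. For small $\delta$, all products of that fixed length have norm at most $1/2$. ∎

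The next lemma uses a counting argument in the style of Erdős (1940).

**Lemma 10.** *There are $\alpha\in[1,2]$ and $J_0$ such that, for all $J\ge J_0$ and $x\in[1,2]$,*
$$\sum_{j=0}^{J-1}\big(|2^jx|_{\mathbb T}+|2^j\alpha x|_{\mathbb T}\big)\ge J/25 .$$

*Proof.* Let $\mathcal B_J=\{x\in[1,4]:\sum_{j<J}|2^jx|_{\mathbb T}<J/25\}$. If binary digits $j+1$ and $j+2$ of $x/2\pi$ differ, then $|2^jx|_{\mathbb T}\ge\pi/2$. So for $x\in\mathcal B_J$, the first $J+1$ digits change fewer than $J/25$ times.

The binary entropy of $1/25$ is less than $1/4$. Hence $\mathcal B_J$ is covered by at most $2^{1+J/4}$ intervals of length $\pi2^{-J}$. The set of ratios of two points of $\mathcal B_J$ then has measure at most $C2^{-J/2}$. By the Borel–Cantelli lemma, almost every $\alpha$ is such a ratio for only finitely many $J$. For every other $J$, the points $x$ and $\alpha x$ cannot both lie in $\mathcal B_J$. ∎

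**Lemma 11.** *Let $\varphi^i$ be finitely many random vectors with $\frac1n\sum_i|\varphi^i|^2\le\gamma$. Suppose that their joint law under $\mathbb Q$ is unchanged when any one of them changes sign. Let $X$ be $\mathcal H$-measurable, with $0\le X\le|\frac1n\sum_i\varphi^i|^2$. Then, for any law $\mathbb P$,*
$$\mathbb E_{\mathbb P}X\le\frac{4\gamma}n\big(1+\mathrm{KL}_{\mathcal H}(\mathbb P\|\mathbb Q)\big),$$
*where $\mathrm{KL}_{\mathcal H}$ is the relative entropy of the restrictions to the $\sigma$-field $\mathcal H$.*

*Proof.* Under $\mathbb Q$, we may multiply the $\varphi^i$ by independent random signs. Put $v=\sum_i\pm\varphi^i/\sqrt{2n\gamma}$, and let $Z$ be an independent standard Gaussian vector. Conditionally on the $\varphi^i$,
$$\mathbb Ee^{|v|^2/2}=\mathbb Ee^{\langle Z,v\rangle}\le\mathbb E\exp\Big(\sum_i\frac{\langle Z,\varphi^i\rangle^2}{4n\gamma}\Big)\le\sqrt2 .$$
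The first inequality uses $\cosh z\le e^{z^2/2}$. The second is Jensen's inequality with weights $|\varphi^i|^2/(n\gamma)$.

Thus $\mathbb E_{\mathbb Q}e^{nX/4\gamma}\le\sqrt2$. The claim follows from the entropy inequality $\mathbb E_{\mathbb P}Y\le\mathrm{KL}_{\mathcal H}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^Y$, applied to $Y=nX/4\gamma$. ∎

We also use the chain rule for relative entropy. Suppose that the seed has the same law under $\mathbb P$ and $\mathbb Q$. Suppose also that, given $\mathcal F_t$, the observations at time $t$ are Gaussian with covariance $\varsigma^2I$ under both laws, with means that differ by $\mathsf d_t$. Then, for every stopping time $\tau\le T+1$,
$$\mathrm{KL}_{\mathcal F_\tau}(\mathbb P\|\mathbb Q)=\frac1{2\varsigma^2}\,\mathbb E_{\mathbb P}\sum_{t<\tau}|\mathsf d_t|^2. \tag{8}$$

### A.2 Proof of Lemma 1

We may assume that the actions have finite second moments, since otherwise $\mathcal R(T)$ and $\mathcal L(T)$ are both infinite. Let $\Delta(T)=\sum_{t\le T}\mathbb E\|u_t-u^*_t\|^2$.

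*1) The loss from not observing the mean-field.* Choose $m,k$ with $|K^{mk}|\ge|K|/|M|$, and let $i\in N^m$. Condition on the seed, on the history up to time $t-1$, on $y_t$, and on all $w^{i'}_{t-1}$ with $i'\notin N^k\setminus\{i\}$. This determines $u^i_t-u^{*i}_t$ except for a term $-K^{mk}X$, where
$$X=\frac1n\sum_{i'\in N^k\setminus\{i\}}w^{i'}_{t-1}.$$
The vector $X$ has covariance at least $I/2n$ and is observed, at best, in noise of covariance $\sigma^2I$. Its conditional covariance is therefore at least $(2n+\sigma^{-2})^{-1}I$. Hence
$$\Delta(T)\ge c|K|^2T/n. \tag{9}$$

*2) Comparing $\Delta$ and $\mathcal L$.* The controls $u^*_t$ and $(L^mx^i_t)_i$ differ by $|K\bar x_t|$ in the norm $\|\cdot\|$. Both $\bar A+\bar B\bar L$ and $\bar A+\bar BL$ are stable, uniformly on $\Theta$. Therefore
$$\sum_{t\le T}\mathbb E|\bar x_t|^2\le C\big(T/n+\min\{\Delta(T),\mathcal L(T)\}\big).$$
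Together with (9), this gives $\Delta(T)\asymp\mathcal L(T)+|K|^2T/n$.

*3) Comparing $\Delta$ and $\mathcal R$.* Completing the square in the Bellman equation gives
$$\mathcal R(T)=\Delta'(T)+\mathbb EV(x_1)-\mathbb EV(x_{T+1}),$$
where $\Delta'(T)\asymp\Delta(T)$ is the expected sum of a positive definite quadratic form in $u_t-u^*_t$. This proves the upper bound.

For the lower bound, apply the identity up to time $T'=T-h_0$. The last $h_0$ steps cost at least $\mathbb EV_{h_0}(x_{T'+1})$, where $V_{h_0}$ is the quadratic part of the $h_0$-step value function. It is given by $|M|+1$ Riccati recursions that do not involve $n$. These increase to $\bar S$ and the $S^m$, uniformly on $\Theta$ by Dini's theorem. Thus
$$\mathcal R(T)\ge c\Delta(T')-e(h_0)\,\mathbb E\|x_{T'+1}\|^2-Ch_0,\qquad e(h_0)\to0\text{ as }h_0\to\infty .$$
Stability of the optimal closed loop gives $\mathbb E\|x_{T'+1}\|^2\le C(1+\Delta(T'))$. Choosing $h_0$ large completes the proof. ∎

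### A.3 Proof of Lemma 4

Probabilities in this proof refer to a uniformly chosen agent of type $m$. By Lemma 2, $\|\hat\vartheta_0-\vartheta\|_p\le C_p/q$. This settles the case $\ell_m=0$.

*1) The case $1\le\ell_m<\infty$.* We show by induction on $j$ that, for every $p$,
$$\|\hat\vartheta_j-\vartheta\|_p\le C_p(\varepsilon_n+q^{-j/2})/q .$$
Put $\nu=q^{j/2}$. Applying Lemma 3 along the walk gives
$$\big\||\phi_j-\nu\vartheta|_{\mathbb T}\big\|_p\le C_p(\varepsilon_n\nu+1)/q .$$
Let $\tilde\vartheta$ be the solution of $\nu\tilde\vartheta\equiv\phi_j\pmod{2\pi}$ that is closest to $\vartheta$. Then $\|\tilde\vartheta-\vartheta\|_p\le C_p(\varepsilon_n+1/\nu)/q$. By the induction hypothesis, $X=|\tilde\vartheta-\hat\vartheta_{j-1}|$ satisfies
$$\|X\|_p\le C_p(\varepsilon_n+\sqrt q/\nu)/q .$$

The solutions of the congruence are $2\pi/\nu$ apart, so
$$|\hat\vartheta_j-\tilde\vartheta|\le2X\,\mathbf 1\{X\ge\pi/\nu\}\le2\min\{X,\nu X^2\}.$$
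If $\varepsilon_n\ge\sqrt q/\nu$, then $\|X\|_p\le C_p\varepsilon_n/q$. Otherwise $\nu\|X\|_{2p}^2\le C_p/(\nu q)$. This completes the induction, and $j=2\ell_m$ gives the claim.

*2) The case $\ell_m=\infty$.* By Lemma 3, each trip around the cycle at most doubles $\|\operatorname{err}\|_p$ and adds $C_p\varepsilon_n$. The register sent over the last edge at level $j$ therefore has
$$\|\operatorname{err}\|_p\le C_p\varepsilon_n2^{j-j_0}\le C_p2^{j-j_1}.$$
Let $\delta_j=\sum_{\alpha'}|\phi_{j,\alpha'}-2^j\alpha'\vartheta|_{\mathbb T}$. By Lemmas 2 and 3, we can write $\delta_j\le\min\{2\pi,X_j\}+Y_j$, where:

- for $j\le j_0$, $\|X_j\|_p\le C_p2^{j-j_0}$ and $Y_j=0$;
- for $j>j_0$, $\|X_j\|_p\le C_p2^{j-j_1}$ and $Y_j=(2\pi/a_0)\sum_{\alpha'}|G_{j,\alpha'}|$.

Here the residuals $\varrho$ are included in $X_j$, using $1/T\le\varepsilon_n$. Given the private gains and the agent, the $G_{j,\alpha'}$ are independent centered complex Gaussians with bounded variance.

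Let $z=|\hat\vartheta-\vartheta|\le1$, and let $J$ be the number of levels $j\in\{0,\dots,j_1\}$ with $2^jz>1$. These are the top $J$ levels, and $z\le2^{J-j_1}$. Put $d_j=\sum_{\alpha'}|2^j\alpha'z|_{\mathbb T}$. Over the other levels, $\sum d_j\le6$.

The loss of $\hat\vartheta$ at level $j$ is at least $|d_j-\delta_j|$, and its total loss is at most $\sum_j\delta_j$. Therefore
$$\sum_{j>j_1-J}d_j\le2\sum_{j>j_1-J}\delta_j+6 .$$
By Lemma 10 with $x=2^{j_1-J+1}z$, the left side is at least $J/25$ when $J\ge J_0$. So for all $k$ larger than a constant, the event $\{J=k\}$ implies
$$\sum_{j>j_1-k}\delta_j\ge k/60. \tag{10}$$

We bound the probability of (10) by splitting the sum into three parts.

- The terms $\min\{2\pi,X_j\}$ with $0\le j_0-j<k/2000$ or $0\le j_1-j<k/2000$ sum to at most $k/150$ for large $k$.
- The sum of all other $X_j$ has $p$-norm at most $C_p2^{-k/2000}$. Taking $p=6000$, it exceeds $1$ with probability at most $C8^{-k}$.
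- By the exponential Markov inequality, $\sum_{j>j_1-k}Y_j$ exceeds $k/150$ with probability at most $C^ke^{-a_0k/300\pi}$, where $C$ does not depend on $a_0$. This is at most $8^{-k}$ when $a_0$ is large.

Since $2k/150+1<k/60$ for large $k$, we get $\mathbb P(J=k)\le C8^{-k}$ for all $k$. Hence
$$\mathbb Ez^2\le4^{-j_1}\,\mathbb E4^J\le C\varepsilon_n^2/q^2. \qquad ∎$$

### A.4 Proof of Lemma 5

We omit the superscript $m_0$. The Riccati solution and the optimal gain satisfy
$$S=Q+L^\top RL+(A+BL)^\top S(A+BL),\qquad RL+B^\top S(A+BL)=0 .$$
Differentiate in $\epsilon$ at $\epsilon=0$, using $\dot A+\dot BL_\circ=0$. In the first equation, the terms containing $\dot L$ cancel by the second. This leaves $\dot S=F^\top\dot SF$, so $\dot S=0$. The second equation then gives
$$(R+B^\top SB)\dot L=-\Gamma^\top SF .$$
If $F=0$, then $L_\circ=0$ and $A_\circ=0$, contrary to (A2). So we can choose $\Gamma$ with $\Gamma^\top SF\ne0$. Since $\epsilon\le C_1T^{-1/4}$, for large $T$ we have $\theta_1\in\Theta$, and the gain $L_1$ of $\theta_1$ satisfies $c\epsilon\le|L_1-L_\circ|\le C\epsilon$.

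Under $\theta_\circ$, we have $\mathbb E\sum_t\|s_t\|^2\le r$. Markov's inequality gives $\mathbb E\chi\le\eta$.

Under $\theta_1$, write
$$s^i_t=(u^i_t-L_1x^i_t)+(L_1-L_\circ)x^i_t .$$
For a uniformly chosen agent of type $m_0$, the squares of the first term sum to at most $r/\eta$ with probability at least $1-\eta$.

For the second term, choose a unit vector $v$ with $|(L_1-L_\circ)x|\ge c\epsilon|v^\top x|$ for all $x$. Given the past, $v^\top x^i_t$ is Gaussian with variance one, so $|v^\top x^i_t|\ge1/2$ with conditional probability at least $0.6$. By Azuma's inequality, for large $T$ this happens at least $T/2$ times with probability at least $1-\eta$. The squares of the second term then sum to at least $c^2\epsilon^2T/8$, which exceeds $4r/\eta$ when $C_1$ is large. The triangle inequality gives $\mathbb E_{\theta_1}\chi\ge1-2\eta$.

Next, Lemma 9 gives $\sum_t\mathbb E_{\theta_1}\|x_t\|^2\le C(T+r)$. Hence $\mathbb E\sum_t\|s_t\|^2\le Cr$ under both parameters, and Markov's inequality gives $C_2$.

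Finally, the two models differ only by the drift $\epsilon\Gamma s^i_t$ of the agents of type $m_0$. Therefore
$$\mathrm{KL}(\mathbb P_{\theta_\circ}\|\mathbb P_{\theta_1})\le C\epsilon^2nr\le Cnr^2/T .$$
The statistic $\chi$ shows that the total variation distance is at least $1-3\eta$. Pinsker's inequality gives $nr^2\ge cT$. ∎

### A.5 Proof of Lemma 7

Let $\mathbb P$ be the joint law of the two populations, and let $\mathcal F_t$ now denote their joint history. Put $d^m_t=|\bar s^m_t-\bar s'^m_t|^2$.

The retained types outside $W$ send the same signals in both populations. Since $\bar F$ is stable, (6) gives, pathwise, for every $t'$ and every $m\in W\cup\{\star\}$,
$$\sum_{t<t'}|g^m_t-g'^m_t|^2\le C\sum_{t<t'}\Big(\epsilon^2\|s'_t\|^2+\sum_{k\in W,\;k\prec m}d^k_t\Big). \tag{11}$$

*1) The case $\ell<\infty$.* No cycle passes through $W$. For $m\in W$, put $\Sigma_m=\mathbb E\sum_{t<\bar\tau}d^m_t$.

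Define a law $\mathbb Q^m$ by changing only the primed agents of type $m$. Their observations now have conditional mean $B^m_\circ s'^i_t+g^m_t$. The sequence $g^m$ is not influenced by type $m$. Given $g^m$, the agents of type $m$ are independent under $\mathbb Q^m$, and each has the same law as its primed twin. Exchanging an agent with its twin therefore preserves the joint law of the type-$m$ trajectories. By (8) and (11),
$$\mathrm{KL}_{\mathcal F_{\bar\tau}}(\mathbb P\|\mathbb Q^m)\le Cn\Big(\epsilon^2\Lambda+\sum_{k\in W,\;k\prec m}\Sigma_k\Big). \tag{12}$$

Let
$$e^m_t=\frac1n\sum_{i\in N^m}\sum_{t'\le t}\big(|s^i_{t'}|^2+|s'^i_{t'}|^2\big).$$
This quantity is unchanged by exchanges, and it is at most $2\Lambda$ for $t<\bar\tau$. Apply Lemma 11 with
$$\varphi^i=\big((s^i_t-s'^i_t)\mathbf 1\{e^m_t\le2\Lambda\}\big)_{t\le T}\quad(i\in N^m),\qquad\gamma=4\Lambda,\qquad X=\sum_{t<\bar\tau}d^m_t .$$
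Together with (12), this gives
$$\Sigma_m\le C\Lambda\Big(\beta_0+\sum_{k\in W,\;k\prec m}\Sigma_k\Big).$$

By induction along the graph, $\Sigma_m\le C\beta_0\Lambda^{1+j(m)}$, where $j(m)$ is the length of a longest walk from $m_0$ to $m$. If $m\prec\star$, then $1+j(m)\le\ell$. The first assertion now follows from (11) with $m=\star$.

For the second assertion, apply Lemma 11 with $\mathbb Q^{m_0}$, $\varphi^i=\chi^i-\chi'^i$ for $i\in N^{m_0}$, and $\gamma=1$. No type in $W$ precedes $m_0$, so (12) gives the bound $C\beta_0$.

*2) The case $\ell=\infty$.* Let $\tilde g$ be computed from (6) with parameter $\theta_\circ$ and input $(\bar s+\bar s')/2$. Under a law $\mathbb Q$, let the observation of each agent in either population have conditional mean $B^m_\circ$ times its own signal, plus $\tilde g^m_t$. This law is invariant under exchanging any agent with its twin.

We measure time by the energy spent. Put
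$$d_t=\sum_{m\in W}d^m_t,\qquad e_t=\sum_{t'\le t}\big(\|s_{t'}\|^2+\|s'_{t'}\|^2\big).$$
For a constant $\gamma_0\in(0,1]$ chosen below, let $J=\lceil2\Lambda/\gamma_0\rceil$ and
$$\tau_j=\min\{t\le T:e_t>j\gamma_0\},\qquad1\le j\le J .$$
Then $\bar\tau\le\tau_J$, and the energy spent before $\tau_j$ is at most $3\Lambda$. The differences $g-\tilde g$ and $g'-\tilde g$ obey the bound (11). So (8) gives
$$\mathrm{KL}_{\mathcal F_{\tau_j}}(\mathbb P\|\mathbb Q)\le Cn\Big(\epsilon^2\Lambda+\mathbb E\sum_{t<\tau_j}d_t\Big). \tag{13}$$

Let $\lambda_{j,t}$ be the fraction of the interval $[e_{t-1},e_t]$ that lies in $[(j-1)\gamma_0,j\gamma_0]$. If the interval is a single point, then $d_t=0$ and we put $\lambda_{j,t}=0$. These weights are unchanged by exchanges and vanish for $t>\tau_j$. Hence $Y_j=\sum_t\lambda_{j,t}d_t$ is $\mathcal F_{\tau_j}$-measurable, and
$$Y_j\le2\gamma_0,\qquad\sum_{t<\tau_j}d_t\le Y_1+\dots+Y_j .$$

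Let $\varphi^i$ be a vector with one block for each type. Its block for the type of agent $i$ is $(\sqrt{\lambda_{j,t}}\,(s^i_t-s'^i_t))_{t\le T}$, and its other blocks are zero. Then
$$\Big|\frac1n\sum_i\varphi^i\Big|^2=Y_j,\qquad\frac1n\sum_i|\varphi^i|^2\le2\gamma_0 .$$
Lemma 11 and (13) give
$$\mathbb EY_j\le C_3\gamma_0\,\beta_j,\qquad\text{where }\beta_j=\beta_0+\mathbb E(Y_1+\dots+Y_j)$$
and $C_3\ge1$ does not depend on $\gamma_0$. Choose $\gamma_0=1/(2C_3)$. Then $\beta_j\le2\beta_{j-1}$, so
$$\beta_J\le2^J\beta_0\le\beta_0e^{C\Lambda}.$$

The first assertion follows from (11). The second follows from (13) with $j=J$ and Lemma 11 with $\varphi^i=\chi^i-\chi'^i$, $i\in N^{m_0}$. ∎
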